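\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\softmax}{softmax}

\title{Conic Structure of the Training Loss in Wide Rectifier Backbones and the Fractal
Limit of Its Walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random slice through a trained network is the usual picture of its loss landscape. Gerek
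proved that the slice is a rounded cone when only the final layer moves, and concluded from
the smallness of single kinks that this structure is absent from rectifier backbones. We
determine the slice through all layers of a trained rectifier network, plain or residual,
in the limit of large width, and we find that training creates a cone. In the slice
coordinate $t$, the training loss equals $S\|t\|$ plus a continuously differentiable
function, with $S>0$ in closed form, while the test loss has no conic term. Under a ridge
penalty, $S$ bounds the leave-one-out generalization gap from above and from below. We then
let the depth $H$ grow. Without skip connections, the walls of a planar slice, divided by a
radial factor, converge to a random surface of Hausdorff dimension $7/3$ that does not
depend on the inputs. At small scales the loss becomes a fractional Brownian surface with
Hurst index $2/3$, and the plane contains at least $H^{2-o(1)}$ separate basins. With skip
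connections and branches scaled by $H^{-1/2}$, every limiting surface has dimension $2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the intuition about the loss of a deep network comes from plots along lines and
random planes through a trained point \cite{goodfellow,li}. Three observations recur in
these plots. The trained point lies at the bottom of a basin. Steeper basins tend to
generalize worse. As the depth grows, the surface turns chaotic, unless the network has
skip connections. Gerek \cite{gerek} asked whether the basin is a cone, and proved that it
is a rounded polyhedral cone over the weights of the final layer. For the backbone he
proved that, under a coprimality condition, each kink along almost every line comes from
one sample. He concluded that creases, meaning jumps of the slope as large as the slope,
do not form there. He also measured wrinkles on the walls that do not shrink when more
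samples are used.

A bound on single kinks does not control the sum of many nearby kinks, and the centre of
the slice depends on the samples. In this paper we compute the whole slice through a
trained network of large width. The limit has exactly one singular point, the trained point
itself, where it is a circular cone. The same formula gives a precise form to each of the
three observations.

\subsection{Main results}
\label{sec:results}

We consider fully connected rectifier networks with $H$ hidden layers, with or without skip
connections, in the neural tangent parametrization. All layers are trained on softmax
cross-entropy by gradient descent with arbitrary batches, and all layers move along the
slice. \Cref{thm:limit} shows that, as the width grows, the logits on a Gaussian slice of
any dimension $q$ converge, uniformly on compact sets, to an explicit random field. We
write $f(t)$, $t\in\R^q$, for the training loss of this limit.

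\Cref{thm:cone} describes the apex. For a plain network it states that
\begin{equation*}
f(t)=S\|t\|+f_1(t),\qquad
S=\frac1\pi\Bigl(\sum_{l=1}^Hl^{3/2}\Bigr)\frac1n\sum_{i=1}^n\langle\alpha_i,r_i\rangle>0,
\end{equation*}
where $f_1$ is continuously differentiable, $r_i$ is the final residual of the sample $i$,
and $\alpha_i$ is its residual accumulated over training. The logits have a corner on the
inputs that were used in training and none on new inputs. After long training the cone
dominates the tilt $\nabla f_1(0)$, so that the trained point is a strict local minimum of
the slice. \Cref{thm:gap} shows what the cone measures. With a ridge penalty
$\lambda\ge1/n$, a fixed architecture and inputs whose correlations stay away from $\pm1$,
the slope $S$ and the leave-one-out generalization gap agree up to a factor
$O(\sqrt{\log n})$. Proposition~\ref{prop:pinned} shows that the crease also occurs in a
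shallow network that learns features, where it is exact at finite width.

\Cref{thm:fractal} describes the walls as $H\to\infty$. In a plain network their normalized
graph converges to a set of Hausdorff dimension $q+1/3$. On scales between $H^{-3/2}$ and
$H^{-3/4}$ the loss converges to fractional Brownian motion with Hurst index $2/3$, and the
slice has at least $H^{q-o(1)}$ disjoint basins. These limits depend on the training set
only through the frequencies of the classes. Proposition~\ref{prop:skip} shows that scaled
skip connections remove the fractal.

\subsection{Related work and notation}
\label{sec:related}

Our tools come from the theory of the neural tangent kernel \cite{jacot,lee}. The proof of
Lemma~\ref{lem:wide} adapts Gaussian conditioning \cite{arora,yang} and the counting of
switched units \cite{allenzhu}. The usual linearization holds near the initial weights,
whereas a slice moves every layer by an amount comparable to its own norm. We therefore
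linearize around each point of a parallel slice through the initial weights, which leads to
a tangent kernel between two different networks. The rectifier tangent kernel is known to
be nonsmooth on the diagonal as a function of the inputs \cite{bietti,chenxu}, and our cone
is a counterpart of this singularity in parameter space. Nonsmooth minima were proved to
occur for the hinge loss \cite{laurent}, and vanishing pre-activations were observed in
trained networks \cite{geiger}. We know of no earlier limit theorem for the slice through a
trained deep network, and of no formula for the slope of its apex.

Sharpness under random perturbations enters upper bounds on the generalization gap
\cite{dziugaite}, while common measures of sharpness admit no general converse \cite{dinh}.
Bounds on the leave-one-out error by dual coefficients are classical
\cite{jaakkola,zhang}, and eigenvalue bounds through Hadamard powers appear in
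\cite{oymak}. \Cref{thm:gap} combines arguments of these two kinds with the new fact that
the dual coefficients can be read from the slice.

The correlation recursion for an untrained network with rotated weights is due to Li and
Saad \cite{lisaad}. For fixed weights, the rate $H^{-2}$ at which inputs become correlated
is proved in \cite{hayou}, and compositional kernels are treated as generating functions in
\cite{liang}. Fractal features of loss slices have been measured \cite{chenqu}, and the
dimension of the graph of a random network as a function of its input is computed in
\cite{dilillo}. To our knowledge, the exponent $2/3$ and the limits in \cref{thm:fractal}
are new.

We write $\|\cdot\|$ for the Euclidean norm, $\sigma(z)=\max(z,0)$ and
$\sigma'(z)=\mathbf 1\{z>0\}$. All inputs are unit vectors in $\R^d$, $d\ge2$, and no two
of the samples $x_1,\dots,x_n$ are parallel. Distinct inputs acquire both properties when a
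constant coordinate is appended and the result is normalized. The labels $y_i$ lie in
$[K]=\{1,\dots,K\}$, $K\ge2$. The loss is $\ell(u,y)=\lse(u)-u_y$ with
$\lse(u)=\log\sum_ke^{u_k}$, and
\begin{equation*}
r_i(u)=-\nabla_u\ell(u,y_i)=e_{y_i}-\softmax(u)
\end{equation*}
is the residual. Its $y_i$-th coordinate is positive, its other coordinates are negative,
and its norm is at most $\sqrt2$ times its $y_i$-th coordinate. The letter $M$ denotes
constants that may change between lines. Random functions converge in law for the topology
of uniform convergence on compact sets. \Cref{sec:slice} derives the limit,
\cref{sec:apex} treats the apex, and \cref{sec:walls} treats the walls.

\section{The slice of a wide network}
\label{sec:slice}

Fix $H\ge1$ and numbers $\beta_1,\dots,\beta_{H+1}\in(0,1]$ with $\beta_1=\beta_{H+1}=1$.
The network has $H$ hidden layers of width $m$ and weights $\theta=(W^1,\dots,W^{H+1})$,
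and it computes
\begin{equation}
h^0=x,\qquad z^l=\sqrt{1-\beta_l}\,z^{l-1}+\sqrt{\beta_l}\,W^lh^{l-1},\qquad
h^l=\sqrt{2/m}\;\sigma(z^l),
\label{eq:net}
\end{equation}
with the logits $F(x;\theta)=z^{H+1}\in\R^K$. The term $z^{l-1}$ is absent when
$\beta_l=1$, and the network is plain when this holds for all $l$. The architecture enters
our formulas through
\begin{equation}
D_l=\beta_1+\dots+\beta_l,\qquad D=D_{H+1},\qquad
C=\frac1\pi\sum_{l=1}^H\beta_{l+1}D_l^{3/2}.
\label{eq:CD}
\end{equation}
Let $J(x;\theta)$ be the Jacobian of $F$ in $\theta$, computed by backpropagation with
$\sigma'$. Training takes $T\ge1$ steps
\begin{equation}
\theta_{s+1}=\theta_s-\eta\lambda(\theta_s-\theta_0)
+\frac\eta{|I_s|}\sum_{i\in I_s}J(x_i;\theta_s)^\T r_i\bigl(F(x_i;\theta_s)\bigr),
\label{eq:gd}
\end{equation}
with a step $\eta>0$, prescribed nonempty batches $I_s\subseteq[n]$ and a ridge penalty
$0\le\lambda<1/\eta$. The entries of $\theta_0$ and of the directions
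$\delta_1,\dots,\delta_q$ are independent standard Gaussian variables. The slice is
$\theta_T+t\cdot\delta$, where $t\cdot\delta=\sum_at_a\delta_a$. In every layer but the
first, the rows of $\delta_a$ and of the weights have the same norm to leading order, so
$t$ is measured on the scale of the filter-normalized plots of \cite{li}.

\subsection{The limiting kernels}
\label{sec:kernels}

Let $\kappa$ be the arc-cosine function \cite{cho}, defined for $\vartheta\in[0,\pi]$ by
\begin{equation}
\kappa(\cos\vartheta)=\cos\vartheta+\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi
=\cos\vartheta+\frac{\vartheta^3}{3\pi}+O(\vartheta^5).
\label{eq:kappa}
\end{equation}
It satisfies $\kappa(0)=1/\pi$ and $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$. Hence it
is increasing and convex, and both $\kappa$ and $\kappa'$ are power series whose
coefficients are non-negative and sum to one.

Write $\bar t=(1,t)\in\R^{q+1}$. On pairs of points $p=(x,t)$ and $p'=(x',t')$, define
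$Q_0=\langle x,x'\rangle$ and
\begin{equation}
\Sigma_l=(1-\beta_l)\Sigma_{l-1}+\beta_l\langle\bar t,\bar t'\rangle Q_{l-1},\qquad
Q_l=2\,\E\bigl[\sigma(Z_l(p))\,\sigma(Z_l(p'))\bigr],
\label{eq:Sigma}
\end{equation}
where $Z_l$ is a centred Gaussian field with covariance $\Sigma_l$. Its variance is
$v_l(t)=\prod_{j\le l}(1+\beta_j\|t\|^2)$. If $\rho_l=\cos\vartheta_l$ denotes its
correlation, then $Q_l=\sqrt{v_l(t)v_l(t')}\,\kappa(\rho_l)$. Let $G(x,t)\in\R^K$ consist
of $K$ independent copies of $Z_{H+1}$, and let
\begin{equation}
\Theta_t(x,x')=\sum_{l=1}^{H+1}\beta_l\,Q_{l-1}\prod_{j=l}^H
\Bigl(1-\beta_{j+1}\frac{\vartheta_j}\pi\Bigr),
\qquad\text{evaluated at }p=(x,t),\ p'=(x',0).
\label{eq:Theta}
\end{equation}
Thus $\Theta_0$ is the usual tangent kernel, and $|\Theta_0(x,x')|\le\Theta_0(x,x)=D$.

\begin{lemma}[Regularity of the kernels]\label{lem:regular}
The field $G(x,\cdot)$ has a continuously differentiable version. On every ball,
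\begin{equation*}
\E\|G(x,t)-G(x,t')\|^2\le M\|t-t'\|^2,\qquad
|\Theta_t(x,x')-\Theta_{t'}(x,x')|\le M\|t-t'\|,
\end{equation*}
where $M$ depends only on $K$, $q$, the ball and an upper bound for $D$.
\end{lemma}

\begin{proof}
Fix $x$ and regard $Z_l(t)$ as a map into $L^2$, with $1\le v_l(t)\le e^{D\|t\|^2}$. We
show by induction that it has a derivative that is H\"older continuous of order $1/2$. The
map $Z_1$ is affine. By \eqref{eq:Sigma}, $Z_{l+1}$ is isometric to
\begin{equation}
t\mapsto\sqrt{1-\beta_{l+1}}\,Z_l(t)\ \oplus\ \sqrt{2\beta_{l+1}}\;\bar t\otimes\sigma(Z_l(t)).
\label{eq:isometry}
\end{equation}
Since $Z_l(t)\ne0$ almost surely, dominated convergence shows that $\sigma(Z_l)$ has the
partial derivatives $\sigma'(Z_l)Y$ in $L^2$, where $Y=\partial_aZ_l$. The event $E$ that
$Z_l(t)$ and $Z_l(t')$ have different signs has probability $1/\pi$ times their angle,
which is $O(\|t-t'\|)$. It depends only on the direction of a standard Gaussian vector
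$\gamma\in\R^2$ that generates these two variables. Writing
$Y=\langle w,\gamma\rangle+Y'$ with $Y'$ independent of $\gamma$, and using
$\E\|\gamma\|^2=2$, we get $\E[Y^2\mathbf 1_E]\le2\,\E[Y^2]\Pr(E)$. This proves the
induction step. Kolmogorov's criterion gives the Gaussian field $\nabla_tG$ a continuous
version, and integration gives the version of $G$.

Let $A_l$ be the supremum of $\E(\partial_aZ_l)^2$ over $a$ and the ball. Differentiating
\eqref{eq:isometry} gives $A_{l+1}\le A_l+M\beta_{l+1}(1+A_l)$, so $1+A_l\le2e^{MD}$. This
is the first bound. It also makes $Q_l$ and the angle $\vartheta_l$ Lipschitz in $t$,
uniformly in $l$. The factors of the product in \eqref{eq:Theta} lie in $[0,1]$ and
$\sum_l\beta_l=D$, so the second bound follows.
\end{proof}

\subsection{Convergence of the slice}
\label{sec:convergence}

We first study the parallel slice $\theta(t)=\theta_0+t\cdot\delta$ through the initial
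weights. Perturbations are measured in the norm
$|\Delta|_*=m^{-1/2}\max_l\|\Delta^l\|_\op$. With probability tending to one,
$|\theta_0|_*\le3$ and $|\delta_a|_*\le3$ for all $a$.

\begin{lemma}[The untrained slice]\label{lem:wide}
Fix a ball in $\R^q$ and finitely many inputs. As $m\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] The functions $t\mapsto F(x;\theta(t))$ converge jointly in law to $G(x,\cdot)$.
\item[(ii)] For each $t$, $J(x;\theta(t))\,J(x';\theta_0)^\T\to\Theta_t(x,x')\,\mathrm{Id}_K$
in probability.
\item[(iii)] There is a constant $M$ such that, for each $t$ in the ball and each
$\eps\in(0,1)$, with probability tending to one,
\begin{equation*}
\sup_{|\Delta|_*\le\eps}\|J(x;\theta(t)+\Delta)-J(x;\theta(t))\|\le M\eps^{1/8}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U^l=[\,W_0^l\ \delta_1^l\ \cdots\ \delta_q^l\,]$, so that
$W^l(t)h=U^l(\bar t\otimes h)$, and fix a finite set $P$ of points $p=(x,t)$.

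(i) Given the earlier layers, the vectors $\bigl((W^l(t)h^{l-1}(p))_j\bigr)_{p\in P}$ are
independent over $j$ and centred Gaussian, with covariance
$\langle\bar t,\bar t'\rangle\langle h^{l-1}(p),h^{l-1}(p')\rangle$. By induction and the
law of large numbers, for $l\le H$ the empirical law of $(z^l_j(p))_{p\in P}$ over $j$
converges in probability, together with its second moments, to the law of
$(Z_l(p))_{p\in P}$. In particular $\langle h^l(p),h^l(p')\rangle\to Q_l$, and the last
layer gives the convergence of the finite-dimensional distributions. On the event that
$\|U^l\|_\op\le M\sqrt m$ for all $l\le H$, the map $t\mapsto\bar t\otimes h^H(x,t)$ is
bounded and Lipschitz on the ball, with constants independent of $m$. Given the hidden
layers, each logit is the inner product of this map with a standard Gaussian vector, so
Kolmogorov's criterion gives tightness.

(ii) For a class $k$, backpropagation starts from $b^{H+1}=e_k$ and computes
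\begin{equation}
g^l=m^{-1/2}(W^{l+1})^\T b^{l+1},\qquad
b^l=\sqrt{1-\beta_{l+1}}\,b^{l+1}+\sqrt{2\beta_{l+1}}\,\sigma'(z^l)\odot g^l,
\label{eq:back}
\end{equation}
and the gradient of $F_k$ in $W^l$ is $\sqrt{\beta_l}\,b^l(h^{l-1})^\T$. The vectors $b^l$
and $h^l$ have norm at most $M$ with probability tending to one. We claim that
\begin{equation}
\|g^l-m^{-1/2}\tilde g^l\|\to0\quad\text{in probability},\qquad
\tilde g^l=(\bar t\otimes\mathrm{Id})^\T\,\tilde U^\T b^{l+1},
\label{eq:fresh}
\end{equation}
for one standard Gaussian matrix $\tilde U$ that is independent of the vectors $z^l$ and
$b^{l+1}$ of all points of $P$ and all classes. For $l=H$ we take $\tilde U=U^{H+1}$. For
$l<H$, let $U=U^{l+1}$, let $U'$ be an independent copy, let $\Pi$ be the orthogonal
projection onto the span of the vectors $\bar t\otimes h^l(p)$, $p\in P$, and put
$\tilde U=U(\mathrm{Id}-\Pi)+U'\Pi$. This matrix is standard Gaussian and independent of
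$U\Pi$ and the other layers, which determine $z^l$ and $b^{l+1}$. The error in
\eqref{eq:fresh} is at most $Mm^{-1/2}\|\Pi(U-U')^\T b^{l+1}\|$. By \eqref{eq:back},
$b^{l+1}=m^{-1/2}Aw$, where $w$ is the $k$-th row of $W^{H+1}(t)$, and the matrix $A$
depends only on the hidden layers and has $\|A\|_\op=O_P(1)$. The matrix
$m^{-1}\Pi(U-U')^\T A$ is independent of the Gaussian vector $w$, has rank at most $|P|$
and has operator norm $O_P(m^{-1/2})$. This proves \eqref{eq:fresh}.

Let primes denote the quantities at $(x',0)$ and a class $k'$. We insert \eqref{eq:fresh}
into \eqref{eq:back} and condition on the vectors $z^l$ and $b^{l+1}$. In
$\langle b^l,b'^l\rangle$, the two cross terms are centred, and all terms have variance
$O(1/m)$. The coordinates of $\tilde g^l$ and $\tilde g'^l$ have covariance
$\langle b^{l+1},b'^{l+1}\rangle$, and the fraction of units that are active at both points
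tends to $(\pi-\vartheta_l)/2\pi$. Hence
\begin{equation*}
\langle b^l,b'^l\rangle=\bigl(1-\beta_{l+1}\vartheta_l/\pi\bigr)\langle b^{l+1},b'^{l+1}\rangle+o_P(1).
\end{equation*}
Summing $\beta_l\langle b^l,b'^l\rangle\langle h^{l-1},h'^{l-1}\rangle$ over $l$ gives (ii).

(iii) Let hats denote the quantities at $\theta(t)+\Delta$. The following bounds hold on an
event that does not depend on $\Delta$ and has probability tending to one. Induction in
\eqref{eq:net} gives $\|\hat z^l-z^l\|\le M\eps\sqrt m$ and $\|\hat h^l-h^l\|\le M\eps$. A
unit $j$ can switch only if $|z^l_j|\le\sqrt\eps$ or $|\hat z^l_j-z^l_j|>\sqrt\eps$. Since
$v_l\ge1$, there are at most $\sqrt\eps\,m$ units of the first kind, and there are at most
$M\eps m$ of the second. By \eqref{eq:fresh} and the Cauchy--Schwarz inequality, the
restriction of $g^l$ to the switched units has norm at most
\begin{equation*}
(M\sqrt\eps)^{1/4}\Bigl(\frac1m\sum_j(\tilde g^l_j)^4\Bigr)^{1/4}
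+\|g^l-m^{-1/2}\tilde g^l\|\le M\eps^{1/8}.
\end{equation*}
Therefore \eqref{eq:back} gives
$\|\hat b^l-b^l\|\le M\|\hat b^{l+1}-b^{l+1}\|+M\eps^{1/8}$, and (iii) follows from
$\hat b^{H+1}=b^{H+1}$ and the formula for the gradient.
\end{proof}

Training enters the limit through coefficients $\alpha_{s,i}\in\R^K$, defined by
$\alpha_{0,i}=0$ and
\begin{equation}
\alpha_{s+1,i}=(1-\eta\lambda)\,\alpha_{s,i}+\frac{\eta\,\mathbf 1\{i\in I_s\}}{|I_s|}\;
r_i\Bigl(G(x_i,0)+\sum_{j=1}^n\Theta_0(x_i,x_j)\,\alpha_{s,j}\Bigr).
\label{eq:alpha}
\end{equation}
We write $\alpha_i=\alpha_{T,i}$, and note that $\sum_i\|\alpha_i\|\le\sqrt2\,\eta T$.

\begin{theorem}[The trained slice]\label{thm:limit}
As $m\to\infty$, jointly for any finite set of inputs $x$, the functions
$t\mapsto F(x;\theta_T+t\cdot\delta)$ converge in law to
\begin{equation}
\Phi(x,t)=G(x,t)+\sum_{i=1}^n\Theta_t(x,x_i)\,\alpha_i .
\label{eq:Phi}
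\end{equation}
In particular, the training loss on the slice converges in law to
$f(t)=\frac1n\sum_i\ell(\Phi(x_i,t),y_i)$.
\end{theorem}

\begin{proof}
Let $\hat\alpha_{s,i}$ solve \eqref{eq:alpha} with $F(x_i;\theta_0)$ in place of
$G(x_i,0)$, and let $\Delta_s=\theta_s-\theta_0$. We prove by induction on $s$ that, on
every ball,
\begin{gather}
\Bigl\|\Delta_s-\sum_iJ(x_i;\theta_0)^\T\hat\alpha_{s,i}\Bigr\|=o_P(1),\label{eq:ind1}\\
\sup_t\Bigl\|F(x;\theta(t)+\Delta_s)-F(x;\theta(t))-\sum_i\Theta_t(x,x_i)\,\hat\alpha_{s,i}\Bigr\|=o_P(1).
\label{eq:ind2}
\end{gather}
The first statement is trivial for $s=0$. Suppose that it holds for $s$. Then
$\|\Delta_s\|=O_P(1)$ by Lemma~\ref{lem:wide}(ii), so $|\Delta_s|_*=o_P(1)$. Choose a
finite $\eps$-net of the ball, and let $t'$ be the point of the net nearest to $t$. With
probability tending to one, for all $t$, the segment from $\theta(t)$ to
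$\theta(t)+\Delta_s$ lies within $M\eps$ of $\theta(t')$ in the norm $|\cdot|_*$. Along
this segment $F$ is continuous and piecewise polynomial, and its derivative is $J\Delta_s$
except at finitely many points. Lemma~\ref{lem:wide}(iii) at the points of the net gives
\begin{equation*}
\|F(x;\theta(t)+\Delta_s)-F(x;\theta(t))-J(x;\theta(t'))\Delta_s\|\le M\eps^{1/8}\|\Delta_s\|.
\end{equation*}
By \eqref{eq:ind1} and Lemma~\ref{lem:wide}(ii),
$J(x;\theta(t'))\Delta_s=\sum_i\Theta_{t'}(x,x_i)\hat\alpha_{s,i}+o_P(1)$. Since
$\Theta_t$ is Lipschitz and $\eps$ is arbitrary, \eqref{eq:ind2} follows.
Lemma~\ref{lem:wide}(iii) also gives $\|J(x_i;\theta_s)-J(x_i;\theta_0)\|=o_P(1)$.
Inserting this and \eqref{eq:ind2} at $t=0$ into \eqref{eq:gd} gives \eqref{eq:ind1} for
$s+1$. Finally, $\hat\alpha_{T,i}$ is a continuous function of the initial logits, so
\eqref{eq:ind2} and Lemma~\ref{lem:wide}(i) prove the theorem.
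\end{proof}

\section{The apex}
\label{sec:apex}

The Gaussian term of \eqref{eq:Phi} is continuously differentiable, so the slice through an
untrained wide network has no crease. This section shows that the learned term has one,
and relates its size to generalization. We write $r_i=r_i(\Phi(x_i,0))$ for the final
residuals.

\subsection{A circular cone at the trained point}
\label{sec:cone}

\begin{theorem}[Training creates a cone]\label{thm:cone}
The following hold almost surely.
\begin{enumerate}
\item[(i)] If $x$ is parallel to no sample, then $\Phi(x,\cdot)$ is continuously
differentiable on $\R^q$. For each sample, $\Phi(x_i,t)+C\|t\|\,\alpha_i$ is continuously
differentiable on $\R^q$.
\item[(ii)] There is a continuously differentiable function $f_1$ on $\R^q$ such that
\begin{equation}
f(t)=S\|t\|+f_1(t),\qquad S=\frac Cn\sum_{i=1}^n\langle\alpha_i,r_i\rangle>0 .
\label{eq:cone}
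\end{equation}
\item[(iii)] With full batches, $\lambda=0$ and any fixed step $\eta$, the ratio
$\|\nabla f_1(0)\|/S$ tends to zero as $T\to\infty$. In particular, $t=0$ is a strict local
minimum of $f$ for all large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\tau=\|t\|$. At the pair $(x,t)$, $(x',0)$, the recursion \eqref{eq:Sigma} reads
\begin{equation}
\rho_1=\frac{\langle x,x'\rangle}{\sqrt{1+\tau^2}},\qquad
\rho_{l+1}=\frac{(1-\beta_{l+1})\rho_l+\beta_{l+1}\kappa(\rho_l)}{\sqrt{1+\beta_{l+1}\tau^2}} .
\label{eq:rho}
\end{equation}
If $|\rho_1|<1$, then $|\rho_l|<1$ for all $l$, and $\Theta_t(x,x')$ is a smooth function
of $\tau^2$. This covers every case except $t=0$ with $x=\pm x'$.

Let $x=x'$. We claim that $\vartheta_l$ extends to an analytic function of $\tau$ near
zero, with $\vartheta_l=\sqrt{D_l}\,\tau+O(\tau^2)$. This holds for
$\vartheta_1=\arctan\tau$. If it holds for $l$, then by \eqref{eq:kappa} and
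\eqref{eq:rho} the function $1-\rho_{l+1}$ is analytic and equals
$\frac12(D_l+\beta_{l+1})\tau^2+O(\tau^3)$. The identity
$\vartheta=2\arcsin\sqrt{(1-\rho)/2}$ gives the claim for $l+1$. Moreover
$Q_l=\sqrt{v_l(t)}\,\kappa(\rho_l)=1+O(\tau^2)$. Hence \eqref{eq:Theta} gives
\begin{equation}
\Theta_t(x,x)=\sum_{l=1}^{H+1}\beta_l\Bigl(1-\frac\tau\pi\sum_{j=l}^H\beta_{j+1}\sqrt{D_j}\Bigr)
+\tau^2\psi(\tau)=D-C\tau+\tau^2\psi(\tau)
\label{eq:cusp}
\end{equation}
with $\psi$ analytic near zero. The last term is continuously differentiable in $t$, and
(i) follows from \eqref{eq:Phi} and Lemma~\ref{lem:regular}.

(ii) Let $\Psi_i(t)=\Phi(x_i,t)+C\|t\|\alpha_i$ and
$\Gamma(t,\tau)=\frac1n\sum_i\ell(\Psi_i(t)-C\tau\alpha_i,y_i)$. This function is
continuously differentiable, $f(t)=\Gamma(t,\|t\|)$, and $\partial_\tau\Gamma(0,0)=S$. For
$t\ne0$, the gradient of $f(t)-S\|t\|$ is
$\nabla_t\Gamma+(\partial_\tau\Gamma-S)\,t/\|t\|$, which converges as $t\to0$. Thus $f_1$
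is continuously differentiable, and
\begin{equation}
\nabla f_1(0)=-\frac1n\sum_i\nabla_tG(x_i,0)^\T r_i .
\label{eq:tilt}
\end{equation}
By \eqref{eq:alpha}, $\alpha_i$ is a non-negative combination of residuals of the sample
$i$, and it is nonzero if that sample occurs in a batch. All residuals of one sample have
the same signs in all coordinates, so $S>0$.

(iii) Let $\epsilon_{s,i}$ be the $y_i$-th coordinate of the residual of the sample $i$ at
the step $s$, and put
\begin{equation*}
d_s=\frac\eta n\sum_i\epsilon_{s,i},\qquad
\omega_{s,i}=\frac{\epsilon_{s,i}}{\sum_j\epsilon_{s,j}},\qquad
a_{T,i}=(\alpha_{T,i})_{y_i}=\sum_{s<T}d_s\,\omega_{s,i}.
\end{equation*}
The signs give $\langle\alpha_i,r_i\rangle\ge a_{T,i}\epsilon_{T,i}$, and
$\|r_i\|\le\sqrt2\,\epsilon_{T,i}$. By \eqref{eq:tilt}, it suffices to show that
$\sum_i\omega_{T,i}\,a_{T,i}\to\infty$.

One step moves the logits of a sample by at most $\sqrt2\,Dd_s$. The gradient of
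$\log\epsilon_{s,i}$ in the logits is a difference of two probability vectors and has norm
at most $\sqrt2$. Hence one step changes $\log\epsilon_{s,i}$ by at most $2Dd_s$ and
$\log\omega_{s,i}$ by at most $4Dd_s$. If $\sum_sd_s$ were finite, every $\epsilon_{s,i}$,
and hence $d_s$, would be bounded away from zero, which is absurd. Given $T$, there is
therefore a first index $T'\ge T$ with $\sum_{s=T}^{T'}d_s\ge1$. For $T\le s\le T'$ we have
$\omega_{s,i}\ge e^{-4D}\omega_{T,i}$, so
\begin{equation*}
\omega_{T,i}\le e^{4D}\sum_{s\ge T}d_s\,\omega_{s,i}.
\end{equation*}
Thus $\omega_{T,i}\to0$ whenever the increasing sequence $a_{T,i}$ is bounded. The weights
$\omega_{T,i}$ sum to one and concentrate on the samples with $a_{T,i}\to\infty$, which
proves (iii).
\end{proof}

Along every line through the trained point, the slope of $f$ jumps by $2S$, and after long
training the two one-sided slopes are $\pm S(1+o(1))$. This is a crease in the sense of
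\cite{gerek}. By (i), the loss on a test set that has no input parallel to a sample is
continuously differentiable. The corner in the logits of a used sample determines
$\alpha_i$, whose only positive coordinate is the label.

\begin{remark}[Relation to single kinks]\label{rem:kinks}
For $H=1$, the expansion \eqref{eq:cusp} has the closed form
$\Theta_t(x,x)=2+(\tau-2\arctan\tau)/\pi$. The following heuristic, which no proof uses,
reconciles the cone with the bound on single kinks in \cite{gerek}. A sample moves a unit
only while it activates that unit, and by an amount of order $m^{-1/2}$. Units that raise
its loss therefore gather near their kinks, and units that lower it move away from theirs.
This leaves an excess of about $\sqrt m$ convex kinks, each of size about $m^{-1/2}$,
within a distance of about $m^{-1/2}$ of the trained point.
\end{remark}

\subsection{The slope and the generalization gap}
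\label{sec:gap}

Take full batches, $\lambda>0$ and $\eta(\lambda+D)\le1$. Let $\mathcal H$ be the
reproducing kernel Hilbert space of $\R^K$-valued functions with kernel
$\Theta_0\,\mathrm{Id}_K$. The recursion \eqref{eq:alpha} is gradient descent in
$\mathcal H$ on the smooth and strongly convex objective
\begin{equation}
\frac1n\sum_{j=1}^n\ell\bigl(G(x_j,0)+\phi(x_j),y_j\bigr)+\frac\lambda2\|\phi\|_{\mathcal H}^2 .
\label{eq:ridge}
\end{equation}
As $T\to\infty$, the quantities $\alpha_i$, $r_i$ and $S$ therefore converge, and in this
subsection they denote their limits. The minimizer is
$\phi=\sum_j\Theta_0(\cdot,x_j)\alpha_j$, and $r_i=n\lambda\alpha_i$. Let $\phi^{-i}$
minimize \eqref{eq:ridge} with the term $j=i$ removed, and put
\begin{equation*}
u_i=\phi(x_i)-\phi^{-i}(x_i),\qquad
\mathrm{gap}=\frac1n\sum_{i=1}^n\ell\bigl(G(x_i,0)+\phi^{-i}(x_i),y_i\bigr)-f(0).
\end{equation*}
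For independent and identically distributed samples, the expectation of the first term is
the expected test loss after training on $n-1$ samples. Let $\nu$ be the smallest
eigenvalue of the matrix $(\Theta_0(x_i,x_j))_{i,j}$.

\begin{theorem}[The cone measures the generalization gap]\label{thm:gap}
In this setting, the following hold.
\begin{enumerate}
\item[(a)] For every sample, $\nu\|\alpha_i\|\le\|u_i\|\le D\|\alpha_i\|$.
\item[(b)] The slope of the cone satisfies
\begin{equation}
\frac\nu C\,S\;\le\;\mathrm{gap}\;\le\;\Bigl(1+\frac D{4n\lambda}\Bigr)\frac DC\,S .
\label{eq:gap}
\end{equation}
\item[(c)] If $|\langle x_i,x_j\rangle|\le\mu$ for $i\ne j$, and $N\ge1$ is an integer with
$n\mu^N\le1/2$, then $\nu\ge c_0\beta_2/\sqrt N$ for an absolute constant $c_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\psi=\phi-\phi^{-i}$. The objective without the term $i$ is $\lambda$-strongly
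convex. Its gradient vanishes at $\phi^{-i}$ and equals
$\lambda\Theta_0(\cdot,x_i)\alpha_i$ at $\phi$, so
$\|\psi\|_{\mathcal H}^2\le\langle\alpha_i,u_i\rangle$. The function $\phi^{-i}$ is a
combination of the $\Theta_0(\cdot,x_j)$ with $j\ne i$, so the coefficient of
$\Theta_0(\cdot,x_i)$ in $\psi$ is $\alpha_i$. Together with $\Theta_0(x_i,x_i)=D$, this
gives
\begin{equation}
\max\bigl\{\nu\|\alpha_i\|^2,\ \|u_i\|^2/D\bigr\}\le\|\psi\|_{\mathcal H}^2
\le\langle\alpha_i,u_i\rangle\le\|\alpha_i\|\,\|u_i\|,
\label{eq:chain}
\end{equation}
and (a) follows.

(b) The Hessian of the log-sum-exp lies between $0$ and $\frac12\mathrm{Id}$. The
contribution of the sample $i$ to $n\cdot\mathrm{gap}$ thus lies between
$\langle r_i,u_i\rangle$ and $\langle r_i,u_i\rangle+\frac14\|u_i\|^2$. Since
$r_i=n\lambda\alpha_i$, the bounds \eqref{eq:chain} and (a) give
\begin{equation*}
\nu\langle\alpha_i,r_i\rangle\le\langle r_i,u_i\rangle\le D\langle\alpha_i,r_i\rangle,
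\qquad\|u_i\|^2\le\frac{D^2}{n\lambda}\langle\alpha_i,r_i\rangle .
\end{equation*}
Averaging over $i$ gives \eqref{eq:gap}.

(c) At $t=t'=0$, the quantities $\rho_l$, $Q_l$ and
$1-\beta_{l+1}\vartheta_l/\pi=1-\beta_{l+1}+\beta_{l+1}\kappa'(\rho_l)$ are probability
generating functions in $\chi=\langle x,x'\rangle$. Hence $\Theta_0=\sum_ja_j\chi^j$ with
$a_j\ge0$. The term $l=1$ of \eqref{eq:Theta} is a product of such functions, one of which
is $1-\beta_2+\beta_2\kappa'(\chi)$. The tail sums of the coefficients of the product are
at least those of this factor. The odd coefficients of the arcsine are of order $j^{-3/2}$,
so $\sum_{j\ge N}a_j\ge2c_0\beta_2/\sqrt N$. All entrywise powers of the Gram matrix of the
samples are positive semidefinite, and by Gershgorin's theorem those of order $j\ge N$ have
smallest eigenvalue at least $1/2$.
\end{proof}

For a fixed architecture, $\lambda\ge1/n$ and a fixed $\mu<1$, the two sides of
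\eqref{eq:gap} differ by a factor $O(\sqrt{\log n})$. The factor is bounded if
$\mu\le n^{-\zeta}$ for a fixed $\zeta>0$, as for nearly orthogonal inputs in high
dimension. The cone is therefore not averaged away by a large training set unless the gap
itself vanishes. By (a), the corner in the logits of each sample likewise measures how much
the prediction on that sample owes to its presence in the training set.

\subsection{An exact crease at finite width}
\label{sec:pinned}

The weights of a typical unit move little in the limit above. The next result shows that
the crease does not require this. In this subsection the labels are $y_i=\pm1$, and the
network has the mean-field scaling
\begin{equation*}
F(x;W)=\frac1m\sum_{j=1}^ma_j\,\sigma(\langle w_j,x\rangle),\quad a_j=(-1)^j,\qquad
\mathcal L(W)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-y_iF(x_i;W)}\bigr),
\end{equation*}
in which units move by amounts of order one. Let $W^0$ and $\delta$ be independent standard
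Gaussian matrices, and fix $\lambda>0$.

\begin{proposition}[Every local minimizer lies on a crease]\label{prop:pinned}
There is $c>0$, depending only on the samples and $\lambda$, such that the following holds
with probability tending to one as $m\to\infty$. At every local minimizer $W$ of
$\mathcal L(W)+\frac\lambda{2m}\|W-W^0\|^2$, each sample lies on the kinks of at least $cm$
units, and the slope of $t\mapsto\mathcal L(W+t\delta)$ jumps by at least $c$ at $t=0$.
\end{proposition}

\begin{proof}
Let $\epsilon_i=(1+e^{y_iF(x_i;W)})^{-1}$. The sum and chain rules for the Clarke
subdifferential \cite[Section 2.3]{clarke} give
\begin{equation*}
w_j=w_j^0+\frac{a_j}{n\lambda}\sum_iy_i\epsilon_is_{ji}x_i,\qquad
s_{ji}\in\partial\sigma(\langle w_j,x_i\rangle)\subseteq[0,1].
\end{equation*}
Hence $\|w_j-w_j^0\|\le1/\lambda$. With probability tending to one, $|F(x_i;W^0)|\le1$ for
all $i$, and then $\epsilon_i\ge\epsilon_0=(1+e^{1+1/\lambda})^{-1}$.

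Fix $i$. Since no other sample is parallel to $x_i$, there is an open ball $V$ in
$x_i^\perp$ on which $|\langle v,x_k\rangle|>2/\lambda$ for all $k\ne i$. Consider the
units with $a_j=-y_i$ and $w_j^0=v+ux_i$, where $v\in V$ and $|u|\le1/\lambda$. For
$k\ne i$, the number $\langle w_j,x_k\rangle$ is nonzero and has the same sign for all
these units. Therefore
\begin{equation*}
\langle w_j,x_i\rangle=u-u_0-\frac{\epsilon_i}{n\lambda}\,s_{ji},\qquad
|u_0|\le\frac{n-1}{n\lambda},
\end{equation*}
where $u_0$ depends on $W$ but not on $j$. Suppose that $0<u-u_0<\epsilon_0/(n\lambda)$. A
positive left side would force $s_{ji}=1$ and make the right side negative. A negative left
side would force $s_{ji}=0$ and make the right side positive. Hence
$\langle w_j,x_i\rangle=0$.

Divide $[-1/\lambda,1/\lambda]$ into finitely many equal intervals shorter than
$\epsilon_0/(3n\lambda)$. Whatever $u_0$ is, one of them lies in this range of $u$. By the
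law of large numbers, with probability tending to one, the units with $a_j=-y_i$, $v\in V$
and $u$ in any one of these intervals number at least $c_1m$ and satisfy
$\sum_j|\langle\delta_j,x_i\rangle|\ge c_1m$, for a constant $c_1>0$. This proves the first
claim. The jump of the slope is $\frac1m\sum_j\gamma_j$, where
\begin{equation*}
\gamma_j=-\frac{a_j}n\sum_{k:\,\langle w_j,x_k\rangle=0}y_k\epsilon_k\,|\langle\delta_j,x_k\rangle| .
\end{equation*}
Local minimality along the line on which only $w_j$ moves, in the direction $\delta_j$,
gives $\gamma_j\ge0$ for every $j$. For the units found above,
$\gamma_j\ge\epsilon_0|\langle\delta_j,x_i\rangle|/n$, so the jump is at least
$c_1\epsilon_0/n$.
\end{proof}

\section{The walls}
\label{sec:walls}

At every finite depth, the walls of the limiting slice are continuously differentiable.
This section shows how they lose their regularity as the depth grows. We write $f_H$ for
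the function $f$ of \cref{thm:limit}.

\subsection{Correlations in a deep plain network}
\label{sec:fixed}

Let the network be plain. Put $w(t)=(1+\|t\|^2)^{(H+1)/2}$, and let $c(t,t')$ be the cosine
of the angle between $\bar t$ and $\bar t'$. Define $R_0(c,\chi)=c\chi$ and
$R_l(c,\chi)=c\,\kappa(R_{l-1}(c,\chi))$. By \eqref{eq:Sigma},
$\rho_{l+1}=R_l(c(t,t'),\langle x,x'\rangle)$. Differentiating the recursion gives
$\partial_cR_l=\kappa(R_{l-1})+c\,\kappa'(R_{l-1})\,\partial_cR_{l-1}$. For $t'=0$ we have
$c=(1+\|t\|^2)^{-1/2}$ and $Q_l=c^{-l}\kappa(R_{l-1})$, so comparison with
\eqref{eq:Theta} gives $\Theta_t=c^{-H}\partial_cR_H$. Consequently
\begin{equation}
\Phi(x,t)=w(t)\bigl[\tilde G(x,t)+A(x,t)\bigr],\qquad
A(x,t)=\sum_ic\,\partial_cR_H(c,\langle x,x_i\rangle)\Big|_{c=c(t,0)}\alpha_i,
\label{eq:plain}
\end{equation}
where the coordinates of $\tilde G=G/w$ have covariance
$R_H(c(t,t'),\langle x,x'\rangle)$.

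\begin{lemma}[The two-thirds law]\label{lem:fixed}
For $c\in[-1,1]$, the equation $R=c\,\kappa(R)$ has a unique solution $R(c)\in[-1,1]$, and
the following hold.
\begin{enumerate}
\item[(a)] $|R_H(c,\chi)-R(c)|\le M/H^2$ for all $c,\chi\in[-1,1]$, with an absolute
constant $M$.
\item[(b)] $2(1-R(\cos\eps))\sim(3\pi/2)^{2/3}\eps^{4/3}$ as $\eps\downarrow0$.
\item[(c)] For $0\le c<1$ and $j\ge1$, we have $R_H(c,1)\ge R(c)$ and
\begin{equation*}
|\partial_c^jR_H(c,\chi)|\le j!\,\frac{1-R(c)}{(1-c)^j}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
The continuous map $c\kappa$ sends $[-1,1]$ into itself and has a fixed point. Since
$\kappa$ is increasing and convex, two points at a distance $e\in(0,2]$ are sent to points
at a distance at most $1-\kappa(1-e)$. The function $\sin\vartheta-\vartheta\cos\vartheta$
is positive on $(0,\pi]$, so \eqref{eq:kappa} gives $1-\kappa(1-e)\le e-ae^{3/2}$ for some
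$a>0$. Each iteration thus increases $e^{-1/2}$ by at least $a/2$, which proves uniqueness
and (a).

With $R(c)=\cos\vartheta$, the equation reads
$\pi(1-c)\cos\vartheta=c\,(\sin\vartheta-\vartheta\cos\vartheta)$. For $c=\cos\eps\to1$ it
forces $\vartheta\to0$ and then $\vartheta^3\sim3\pi\eps^2/2$, which is (b).

For $c\ge0$ the map $c\kappa$ is nondecreasing and $R_0(c,1)=c\ge R(c)$, so
$R_H(c,1)\ge R(c)$. Since $\kappa$ has non-negative coefficients,
$R_H(c,\chi)=\sum_Na_N(\chi)c^N$ with $|a_N(\chi)|\le a_N(1)$ and $\sum_Na_N(1)=1$. The
binomial theorem gives $\binom Njc^{N-j}(1-c)^j\le1-c^N$. Hence
$(1-c)^j|\partial_c^jR_H(c,\chi)|\le j!\,(1-R_H(c,1))$, which proves (c).
\end{proof}

\subsection{A fractal limit}
\label{sec:fractal}

Let $B(t)\in\R^K$ have independent centred Gaussian coordinates with covariance
$R(c(t,t'))$. Let $Y$ be fractional Brownian motion on $\R^q$ with Hurst index $2/3$, that
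is, the centred Gaussian field with $Y(0)=0$ and $\E(Y(u)-Y(u'))^2=\|u-u'\|^{4/3}$. Let
$\bar y=\frac1n\sum_ie_{y_i}$ be the vector of class frequencies. We call a closed ball a
basin of $f_H$ if $f_H$ exceeds its value at the centre by more than $1/H$ on the whole
boundary. Every basin contains a local minimum in its interior.

\begin{theorem}[The walls of a deep plain network]\label{thm:fractal}
Let the network be plain, let at least two classes occur, and let $H\to\infty$ with
$\eta=\bar\eta/H$, while $\bar\eta$, $\lambda$, $T$, the samples and the batches are fixed.
\begin{enumerate}
\item[(a)] On $\R^q\setminus\{0\}$, the function $f_H/w$ converges in law to
\begin{equation}
\Lambda(t)=\max_kB_k(t)-\langle\bar y,B(t)\rangle .
\label{eq:Lambda}
\end{equation}
Almost surely, the graph of $\Lambda$ over every ball has Hausdorff dimension $q+1/3$.
\item[(b)] Let $\|t_H\|\ge H^{-3/4}$, $H^{3/2}\eps_H\to\infty$ and
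$(H\|t_H\|)^3\eps_H\to0$. Then, as functions of $u\in\R^q$,
\begin{equation}
\frac{f_H(t_H+\eps_Hu)-f_H(t_H)}{\eps_H^{2/3}}\;\longrightarrow\;
\Bigl(\frac{3\pi}2\Bigr)^{1/3}\,\|\softmax(\xi)-\bar y\|\;Y(u)
\label{eq:fbm}
\end{equation}
in law, where $\xi$ is a standard Gaussian vector in $\R^K$ independent of $Y$.
\item[(c)] For every $\zeta>0$, with probability tending to one, $f_H$ has at least
$H^{q-\zeta}$ disjoint basins within the distance $H^{-1/2}$ of the trained point.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\sum_i\|\alpha_i\|\le M/H$. On bounded sets, the angle between $\bar t$ and
$\bar t'$ is comparable to $\|t-t'\|$. Lemma~\ref{lem:fixed}(b) and (c) therefore give, on
every ball and uniformly in $H$,
\begin{gather}
\E\|\tilde G(x,t)-\tilde G(x,t')\|^2\le M\|t-t'\|^{4/3},\label{eq:holder}\\
\|A(x,t)\|\le MH^{-1}\|t\|^{-2/3},\qquad\|\nabla_tA(x,t)\|\le MH^{-1}\|t\|^{-5/3}.
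\label{eq:forget}
\end{gather}

(a) By \eqref{eq:holder} the fields $\tilde G(x_i,\cdot)$ are tight. By
Lemma~\ref{lem:fixed}(a), their covariances and cross-covariances all tend to $R(c(t,t'))$,
so they converge jointly to one and the same field $B$. On compact subsets of
$\R^q\setminus\{0\}$ we have $A\to0$ and $w\to\infty$ uniformly. Since
$0\le\lse(u)-\max_ku_k\le\log K$, the limit \eqref{eq:Lambda} follows from
\eqref{eq:plain}.

Each field $X_k=\langle e_k-\bar y,B\rangle$ has increments of variance comparable to
$\|t-t'\|^{4/3}$ on bounded sets, because $\bar y\ne e_k$. It is thus H\"older continuous
of every order below $2/3$, and its graph has dimension at most $q+1/3$. For $s>1$,
bounding the Gaussian density of an increment by its maximum gives
\begin{equation*}
\E\bigl(\|t-t'\|^2+|X_k(t)-X_k(t')|^2\bigr)^{-s/2}\le M\|t-t'\|^{1-s-2/3}.
\end{equation*}
The right side is integrable over pairs of points of a ball when $s<q+1/3$. A set that
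carries a probability measure of finite $s$-energy has dimension at least $s$
\cite[Chapter 4]{falconer}. Almost surely, the graph of each $X_k$ therefore has dimension
$q+1/3$ over every ball with rational centre and radius. The graph of $\Lambda=\max_kX_k$
lies in the union of these graphs. Conversely, the $K$ closed sets $\{\Lambda=X_k\}$ cover
any given ball, so one of them contains a smaller ball.

(b) Write $\eps=\eps_H$. The assumptions imply $H\|t_H\|^2\to0$ and $\eps/\|t_H\|\to0$. Put
\begin{equation*}
V_i(u)=\eps^{-2/3}\bigl(\tilde G(x_i,t_H+\eps u)-\tilde G(x_i,t_H)\bigr).
\end{equation*}
These fields are tight by \eqref{eq:holder}. Since $t_H\to0$, the angle that defines
$c(t_H+\eps u,t_H+\eps u')$ is $\eps\|u-u'\|(1+o(1))$. Also $H^{-2}=o(\eps^{4/3})$. By
Lemma~\ref{lem:fixed}(a) and (b), for all samples $i,j$, the covariance of corresponding
coordinates of $V_i(u)$ and $V_j(u')$ tends to
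\begin{equation*}
\tfrac12(3\pi/2)^{2/3}\bigl(\|u\|^{4/3}+\|u'\|^{4/3}-\|u-u'\|^{4/3}\bigr).
\end{equation*}
For the same reason, the covariance of $V_i(u)$ with $\tilde G(x_j,t_H)$ is
$O(\eps^{2/3})$, and that of $\tilde G(x_i,t_H)$ with $\tilde G(x_j,t_H)$ tends to the
identity. Hence the pairs $(\tilde G(x_i,t_H),V_i)$ converge jointly to a common pair
$(\xi,V)$, where $V$ is independent of $\xi$ and consists of $K$ independent copies of
$(3\pi/2)^{1/3}Y$.

For bounded $u$, at the points $t_H+\eps u$ we have $w=1+o(1)$ and
$\|\nabla w\|\le MH\|t_H\|$. By \eqref{eq:forget} and $\|t_H\|\ge H^{-3/4}$, we also have
$A=o(1)$ and $\|\nabla_tA\|\le MH\|t_H\|$ there. Since $\eps H\|t_H\|=o(\eps^{2/3})$, the
formula \eqref{eq:plain} gives $\Phi(x_i,t_H)=\tilde G(x_i,t_H)+o_P(1)$ and
\begin{equation*}
\Phi(x_i,t_H+\eps u)-\Phi(x_i,t_H)=\eps^{2/3}\bigl(V_i(u)+o_P(1)\bigr),
\end{equation*}
uniformly for bounded $u$. The loss $\ell$ has a bounded Hessian, so the left side of
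\eqref{eq:fbm} converges to $\langle\softmax(\xi)-\bar y,V(u)\rangle$. This field has the
law of the right side.

(c) For a continuous function $g$ on the closed unit ball, let
\begin{equation*}
\mathcal B(g)=\max_{0\le r\le1}\ \min_{\|u\|=r}\bigl(g(u)-g(0)\bigr).
\end{equation*}
This functional is continuous in the uniform norm. We first show that $\mathcal B(Y)>0$
almost surely. Let $\bar Y$ be the mean of $Y$ over the unit sphere. For independent
uniform points $u,u'$ of the sphere, its variance is
$1-\frac12\E\|u-u'\|^{4/3}\ge1-2^{-1/3}$, by Jensen's inequality. By symmetry, $\bar Y$ is
uncorrelated with the restriction of $Y-\bar Y$ to the sphere, and hence independent of it.
Thus $Y$ is positive on the whole sphere with positive probability. The restrictions of
$2^{2j/3}Y(2^{-j}\,\cdot\,)$ to the sphere, $j\ge0$, form a stationary Gaussian sequence
whose covariances at the lag $j$ are $O(2^{-j/3})$. The sequence is therefore mixing, and
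by the ergodic theorem one of its terms is almost surely positive on the sphere.

Fix $\zeta'\in(0,1/4)$ with $2q\zeta'<\zeta$, and let $\eps_H=H^{-3/2+\zeta'}$. Every
sequence of centres with $H^{-3/4}\le\|t_H\|\le H^{-1/2-\zeta'}$ satisfies the assumptions
of (b). The prefactor in \eqref{eq:fbm} is almost surely positive, and
$1/H=o(\eps_H^{2/3})$. Hence the ball of radius $\eps_H$ around $t_H$ contains a basin with
probability tending to one. As the sequence is arbitrary, this holds uniformly over the
centres in the annulus. There are at least $H^{q(1-2\zeta')}/M$ disjoint balls of this
kind. By Markov's inequality, at least half of them contain a basin, with probability
tending to one.
\end{proof}

The step $\bar\eta/H$ is the one at which the logits move by amounts of order one, because
$\Theta_0(x,x)=H+1$. By \eqref{eq:forget}, the effect of training fades beyond the distance
$H^{-3/2}$, which is also the order of the length $D/C\sim\frac{5\pi}2H^{-3/2}$ set by the
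cone. Farther out, all samples receive the same normalized logits $B(t)$, and
\eqref{eq:Lambda} is the polyhedral cone of \cite{gerek} evaluated on these logits. The
roughness is thus shared by all samples, and averaging over more of them does not reduce
it. This agrees in kind with the persistent wrinkles measured in \cite{gerek}. Being a
basin is an open condition in the uniform norm, so by \cref{thm:limit} the count in (c)
also holds for networks of finite width, if the width is large enough for each $H$.

\subsection{Skip connections}
\label{sec:skip}

The constants of Lemma~\ref{lem:regular} depend on the depth only through $D$. For a
residual network with $\beta_l=1/H$ for $2\le l\le H$, we have $D<3$ at every depth.

\begin{proposition}[Scaled skip connections remove the fractal]\label{prop:skip}
Let $H\to\infty$ while $D$ and $\eta T$ stay bounded. On every ball and for every $p\ge1$,
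we have $\E|f_H(t)-f_H(t')|^p\le M\|t-t'\|^p$ with $M$ independent of $H$. The functions
$f_H$ are tight, and the graph of every limit almost surely has Hausdorff dimension $q$.
\end{proposition}

\begin{proof}
The loss is $\sqrt2$-Lipschitz in the logits, and $\sum_i\|\alpha_i\|\le\sqrt2\,\eta T$.
The moment bound follows from \eqref{eq:Phi}, Lemma~\ref{lem:regular} and the equivalence
of Gaussian moments, and $f_H(0)$ is bounded in probability. By Kolmogorov's criterion the
family is tight, and every limit is locally H\"older continuous of every order below one.
The graph of such a function has dimension $q$.
\end{proof}

\section{Discussion and conclusion}
\label{sec:discussion}

The backbone of a wide rectifier network has a conic structure, and it differs from that of
the final layer. The cone of the final layer is polyhedral, appears far from any starting
point, and exists before training. The cone of the backbone is circular, appears at the
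trained point, and is created by training. It is present in the training loss and absent
from the test loss, and under a ridge penalty its slope is comparable to the leave-one-out
gap. Depth acts on the walls. In a plain network they become fractal, with an exponent that
comes from the cubic term of \eqref{eq:kappa}, while scaled skip connections keep their
dimension equal to that of the slice.

Except for Proposition~\ref{prop:pinned}, our results take the width to infinity first,
with the samples and the number of steps fixed, and they concern Gaussian directions in
fully connected networks. The ResNet-56 of \cite{gerek} is narrow and convolutional and
uses batch normalization, so we make no quantitative claim about its measured slices. Two
questions remain open. One is the radius over which the apex is rounded at finite width,
which \cref{thm:limit} shows to vanish and Remark~\ref{rem:kinks} suggests is of order
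$m^{-1/2}$. The other is the shape of the walls when the depth and the width grow in
proportion.

\end{document}
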